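# Contractivity of the Dual Bellman Operator: Exact Conditions and the Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner, Pavoni and Sleet show that the dual Bellman operator of a recursive optimization problem is a contraction if three suitable bounding functions can be found. For problems with bounded primitives and finitely many shocks, we determine when such functions exist and how small a modulus they can deliver. They exist if and only if the convexified problem stays feasible under all small disturbances to its laws of motion. This is also equivalent to convergence of value iteration, at no specified speed, from every sub-linear function near the optimal one. In that case the growth rate of optimal co-states is the exact worst-case local rate of value iteration. It is also the infimum of the moduli over all bounds that strictly enclose the optimal value function. A weighted contraction covers some problems, such as resource extraction, that have no bounding functions. In a symmetric two-state risk sharing model the exact rate is the implied price of a riskless bond.

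JEL codes: C61, C63, D86.

Keywords: Dynamic Contracts, Duality, Dynamic Programming, Contraction Mapping.

## 1 Introduction

Recursive formulations of contracting and policy problems often use Lagrange multipliers as state variables. Messner, Pavoni, and Sleet (2013), henceforth MPS, put this practice on a general footing; their paper was published as Pavoni, Sleet, and Messner (2018). Their Theorem 2 says that the dual Bellman operator $\mathbf B$ is a contraction, with the optimal dual value function $D^*$ as its fixed point, provided one has three bounding functions that satisfy certain functional inequalities. These functions are guessed example by example, and the modulus depends on the guess. A failed guess says nothing about the problem, and a successful one gives only an upper bound on the error of value iteration.

This paper removes the guess. We keep the bounded, finite-shock setting of MPS, assume no concavity, and prove three results.

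First, we construct the bounds. The lower bound is the worst value of the convexified problem when its laws of motion are disturbed. If that problem tolerates disturbances in a given set, $\mathbf B$ is a contraction with an explicit modulus (Theorem 1). The disturbances may be confined to some of the states, so the result reaches problems for which the functions required by MPS do not exist.

Second, we prove a converse (Theorem 2). Call a problem *regular* if its convexification remains feasible under all small disturbances. Bounding functions exist exactly for regular problems. Regularity is also equivalent to pointwise convergence of value iteration from all sub-linear functions near $D^*$, and to $\rho^*<1$, where $\rho^*$ is the largest growth rate of optimal discounted co-states. Thus local convergence of any kind already forces a contraction.

Third, for regular problems we find the best modulus (Theorem 3). Every modulus above $\rho^*$ is achieved by suitable bounds. No bounds that strictly enclose $D^*$ achieve one below $\rho^*$. Whatever bounds are used, value iteration between them converges at every rate above $\rho^*$. The number $\rho^*$ can be far from the discount factor: in a risk sharing example with discount factor $0.7$ it is about $0.955$.

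The main difficulty is that value iteration acts on convex functions, whereas a lower bounding function need not be convex. When the set of feasible states has empty interior, no sub-linear function lies strictly below $D^*$. We therefore split co-states into directions that detect the width of the feasible set and directions orthogonal to it. Optimal co-states evolve linearly in the latter, and one convex test function controls each part.

Section 2 states the problem and Section 3 gives examples. Section 4 describes the recursive dual. Section 5 constructs the contraction, and Section 6 contains the converse and the exact rate. Longer proofs are in the Appendix.

**Literature** Multiplier methods for recursive contracts originate with Marcet and Marimon (2019). Our contraction inequality, Lemma 2, is the argument of MPS, whose 2013 numbering we follow. It draws on Thompson (1963) and Rincón-Zapatero and Rodríguez-Palmero (2003); see also Du (1990). Lemma 1 collects versions of known facts: conjugacy of primal and dual operators (Messner, Pavoni, and Sleet 2012), monotone set iteration (Abreu, Pearce, and Stacchetti 1990), and the identification of dual values with lottery values (Shen, Kübler, and Zhou 2025).

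Bloise and Siconolfi (2022) obtain uniqueness for a related operator under an interiority condition. Liu and Ozay (2022) give a sufficient condition for geometric convergence of set iteration in linear control. Peng, Stachurski, and Yang (2026) replace contractivity by stability in abstract dynamic programs. Closest to our rate result are Akian, Gaubert, and Nussbaum (2016), who bound the convergence rate of a nonexpansive semidifferentiable map by a nonlinear spectral radius. Proposition 4 is in that spirit, but assumes neither property. Regularity is the constraint qualification of Robinson (1976) applied to the convexified laws of motion. We know of no earlier converse to the MPS theorem and no determination of its best modulus.

## 2 Decision Maker's Problem

**Shocks and choices** Shocks lie in a finite set $\mathcal S$. A history $h=(s_0,\dots,s_t)$ has depth $|h|=t$, last shock $s_h$ and successors $hs'$, $s'\in\mathcal S$. At each history the decision maker picks
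$$p=(a,k,v')\in\mathcal P=\mathcal A\times\mathcal K\times\mathcal V^{\mathcal S}.$$
Here $a$ is an action, $k$ is a backward-looking state such as capital, and $v'$ lists next period's forward-looking states, such as utility promises.

**Constraints** Next period's backward-looking state is $W^K[k,s,a]$. The current forward-looking state is $G[s,a,v']$, which MPS write as $W^V[s,a,M^V[s,a,v']]$. Stack the states into vectors of $\mathbb R^N$:
$$x(s,p)=(-k,\;G[s,a,v']),\qquad x'(s,p)(s')=(-W^K[k,s,a],\;v'(s')).$$
A process $(p_h)$ is *feasible* if for all $h$ and $s'$,
$$H[k_h,s_h,a_h,v'_h]\ge0,\qquad x'(s_h,p_h)(s')=x(s',p_{hs'}).$$
The objective is a function of the initial forward-looking state. It does not enter the Bellman operator and plays no role below. The following assumption is maintained throughout.

**Assumption 1.** *The sets $\mathcal K,\mathcal V$ and the functions $W^K,G,H$ are bounded. For each initial shock there is a feasible process.*

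## 3 Examples

In both examples $\delta\in(0,1)$. The function $u:[0,1]\to\mathbb R$ is continuous, strictly increasing, strictly concave, and continuously differentiable on $(0,1)$. Each utility promise lies in $[u(0)-1,u(1)+1]$.

**Example 1** (*Risk sharing with limited commitment*). This is a symmetric version of Kocherlakota (1996). Agents and shocks are labelled $0$ and $1$. In state $s$, agent $s$ has endowment $\gamma\in(1/2,1)$ and the other agent has $1-\gamma$. The transition matrix has $Q(s,s)=\pi\in[0,1)$. There is no backward-looking state, $\mathcal A=[0,1]^2$, and
$$G[s,a,v']=(1-\delta)\big(u(a^0),u(a^1)\big)+\delta\sum_{s'}Q(s,s')v'(s'),\qquad H=(G-w(s),\;1-a^0-a^1).$$
The vector $w(s)$ gives the payoffs from permanent autarky. □

**Example 2** (*Resource extraction*). There are no shocks and $\mathcal A=\mathcal K=[0,1]$. Set $W^K=\max\{k-a,0\}$, $G=(1-\delta)u(a)+\delta v'$ and $H=k-a$. □

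## 4 Recursive Dual

### 4.1 The dual Bellman operator

We absorb the discount factor into the multipliers. This changes neither the dual values of MPS nor the action of their operator on homogeneous functions.

A *co-state process* is a family $(y_h)$ in $\mathbb R^N$, and we write $z_h=(y_{hs'})_{s'\in\mathcal S}$. Its *root* is the pair $(s_h,y_h)$ at depth zero. Let
$$J(s,y;q,z,p)=y\cdot x(s,p)+q\cdot H[k,s,a,v']-z\cdot x'(s,p).$$
The optimal dual value function and the dual Bellman operator are
$$D^*(s,y)=\inf\sum_h\sup_{p\in\mathcal P}J(s_h,y_h;q_h,z_h,p),$$
$$\mathbf B(D)(s,y)=\inf_{q\ge0,\,z}\Big\{\sup_{p\in\mathcal P}J(s,y;q,z,p)+\sum_{s'}D(s',z(s'))\Big\}.$$
The first infimum is over absolutely summable $(y_h,q_h)$ with $q_h\ge0$ and root $(s,y)$.

*Homogeneous* means positively homogeneous of degree one in $y$. *Sub-linear* means real-valued, homogeneous and convex in $y$. The operator $\mathbf B$ is a monotone, concave self-map of the homogeneous functions with values in $\mathbb R\cup\{-\infty\}$.

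Let $\nu(s,y)=\|y\|$ be the Euclidean norm, and put $\|D\|=\sup_{s,\|y\|=1}|D(s,y)|$. Write $D_1\ll D_2$ if $D_1+\varepsilon\nu\le D_2$ for some $\varepsilon>0$.

### 4.2 The convexified problem

Let $\mathcal Z(s)$ be the closed convex hull of the triples $(x(s,p),x'(s,p),H[k,s,a,v'])$, $p\in\mathcal P$. Define
$$\mathcal R(s)=\{(x,x'):(x,x',\zeta)\in\mathcal Z(s)\text{ for some }\zeta\ge0\},\qquad J^*(s,y,z)=\max_{\mathcal R(s)}\,(y\cdot x-z\cdot x').$$
The set $\mathcal R(s)$ is non-empty, compact and convex. Let $\hat X(s)$ be its projection on $x$. Write $\sigma_C$ for the support function of $C$, with $\sigma_\emptyset=-\infty$, and put $\hat D(s,\cdot)=\sigma_{\hat X(s)}$.

A *disturbance* is a bounded family $e=(e_h)_{|h|\ge1}$ in $\mathbb R^N$. A family $(x_h,x'_h)$ is *$e$-feasible* if for all $h$ and $s'$,
$$(x_h,x'_h)\in\mathcal R(s_h),\qquad x'_h(s')=x_{hs'}+e_{hs'}.\tag{1}$$
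Let $X_e(s)\subset\hat X(s)$ be the set of initial values $x$ of $e$-feasible families with initial shock $s$. It is compact and convex. Put $X^*=X_0$, which is non-empty by Assumption 1.

**Lemma 1.** *(i) $\mathbf B(D)(s,y)=\inf_z\{J^*(s,y,z)+\sum_{s'}D(s',z(s'))\}$. In particular, $\mathbf B(D)\le\hat D$ for homogeneous $D$.*

*(ii) If $D(s,\cdot)=\sigma_{C(s)}$ with each $C(s)$ compact and convex, then $\mathbf B(D)(s,\cdot)$ is the support function of*
$$\Phi(C)(s)=\{x:(x,x')\in\mathcal R(s)\text{ for some }x'\in\textstyle\prod_{s'}C(s')\}.$$

*(iii) With the infimum taken over summable co-state processes with root $(s,y)$,*
$$\sigma_{X_e(s)}(y)=\inf\Big\{\sum_hJ^*(s_h,y_h,z_h)+\sum_{|h|\ge1}y_h\cdot e_h\Big\}.$$

*(iv) $D^*(s,\cdot)=\sigma_{X^*(s)}$, $\mathbf B(D^*)=D^*$ and $\|\mathbf B^n(\hat D)-D^*\|\to0$.*

*Proof.* See Appendix A. □

## 5 Contraction

For real-valued homogeneous functions $D_1,D_2\ge L$, the Thompson distance is
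$$d_L(D_1,D_2)=\inf\{t\ge0:\exp(-t)(D_2-L)\le D_1-L\le\exp(t)(D_2-L)\}.$$
The next definition records the hypotheses of the MPS theorem, with all three bounds taken homogeneous, as they are in the examples of MPS.

**Definition 1.** Continuous homogeneous real functions $(L,\underline D,\overline D)$ form a *bounding triple* if
$$L\ll\underline D\le D^*\le\overline D,\qquad L\ll\mathbf B(L),\qquad\underline D\le\mathbf B(\underline D),\qquad\mathbf B(\overline D)\le\overline D.$$
The *domain* $\mathscr G$ of the triple is the set of sub-linear $D$ with $\underline D\le D\le\overline D$. Its *modulus* is the least Lipschitz constant of $\mathbf B$ on $(\mathscr G,d_L)$. The triple is *strict* if $\underline D\ll D^*\ll\overline D$.

**Lemma 2.** *Let $L\le U$ be real-valued and homogeneous. Suppose $\mathbf B(U)\le U$ and $\mathbf B(L)\ge L+\lambda(U-L)$ for some $\lambda\in(0,1]$. Let $D_1,D_2$ be homogeneous, with $L+\alpha(U-L)\le D_i\le U$ for some $\alpha>0$. Then*
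$$d_L(\mathbf B(D_1),\mathbf B(D_2))\le(1-\lambda)\,d_L(D_1,D_2).$$
*Moreover, the least $t\ge0$ with $|D_1-D_2|\le t(U-L)$ lies between $\alpha\,d_L(D_1,D_2)$ and $d_L(D_1,D_2)$.*

*Proof.* See Appendix B. □

Thus every bounding triple has modulus below one, and on its domain $d_L$ is equivalent to the norm distance. This is the MPS theorem. We now build the bounds from the problem itself.

**Definition 2.** Let $\mathcal U\subset\mathbb R^N$ be non-empty, compact, convex and symmetric about $0$, and let $m\ge0$. The problem is *$(\mathcal U,m)$-robust* if
$$\hat X(s)\subset X_e(s)+m\,\mathcal U$$
for every $s$ and every disturbance $e$ with values in $\mathcal U$. It is *regular with margin $\varepsilon>0$* if $X_e(s)\ne\emptyset$ for every $s$ whenever $\sup_h\|e_h\|\le\varepsilon$.

Let $\Delta=\max_s\operatorname{diam}\hat X(s)$. A problem that is regular with margin $\varepsilon$ is $(\mathcal U,\Delta/\varepsilon)$-robust, with $\mathcal U$ the ball of radius $\varepsilon$. For a robust problem define
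$$\psi=\sigma_{\mathcal U},\qquad\underline D(s,y)=\inf_{e:\ e_h\in\mathcal U\ \forall h}\sigma_{X_e(s)}(y),\qquad L=\underline D-\psi.\tag{2}$$

**Proposition 1.** *If the problem is $(\mathcal U,m)$-robust, then $\underline D$ is continuous and homogeneous, $\hat D-m\psi\le\underline D\le D^*$, and $\mathbf B(L)\ge\underline D$.*

*Proof.* See Appendix B. □

**Theorem 1.** *Let the problem be $(\mathcal U,m)$-robust. Define $\underline D$ and $L$ by (2), and let $\mathscr G$ be the set of sub-linear functions between $\underline D$ and $\hat D$. Then $(\mathscr G,d_L)$ is complete, and $\mathbf B$ is a contraction on it with modulus at most $m/(1+m)$ and unique fixed point $D^*$.*

*In particular, a problem that is regular with margin $\varepsilon$ has a bounding triple with modulus at most $\Delta/(\Delta+\varepsilon)$.*

*Proof.* By Proposition 1, $D^*\in\mathscr G$. If $D\in\mathscr G$, then $\underline D\le\mathbf B(L)\le\mathbf B(D)\le\hat D$, and $\mathbf B(D)$ is sub-linear by Lemma 1(ii). Since $\hat D-L\le(1+m)\psi$, we have
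$$\mathbf B(L)\ge\underline D=L+\psi\ge L+\frac{\hat D-L}{1+m}.$$
Lemma 2 applies with $U=\hat D$ and $\lambda=\alpha=1/(1+m)$, and gives the modulus. It also shows that $d_L$ is equivalent on $\mathscr G$ to the uniform distance weighted by $\hat D-L$. Since $\mathscr G$ is closed under pointwise limits, it is complete.

When $\mathcal U$ is the ball of radius $\varepsilon$, we have $\psi=\varepsilon\nu$, so $(L,\underline D,\hat D)$ satisfies Definition 1. □

There is no need to compute $\underline D$. Iteration can start from $\hat D\in\mathscr G$, which solves a one-period problem. Robustness can be checked on primitives as follows.

**Proposition 2.** *Let $|\cdot|$ be a norm on forward-looking states. Suppose that for some $\bar\delta<1$,*
$$|G[s,a,v']-G[s,a,\tilde v']|\le\bar\delta\max_{s'}|v'(s')-\tilde v'(s')|.$$
*Suppose also that for some $\eta>0$, each $(s,k)\in\mathcal S\times\mathcal K$ starts a feasible process with*
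$$v'_h+d\in\mathcal V^{\mathcal S}\quad\text{and}\quad H[k_h,s_h,a_h,v'_h+d]\ge0$$
*for all $h$ and all $d$ with $\max_{s'}|d(s')|\le\eta$. Then the problem is $(\mathcal U,m)$-robust, with*
$$\mathcal U=\{0\}\times\{v:|v|\le(1-\bar\delta)\eta\},\qquad m=\frac{\Delta_V}{(1-\bar\delta)\eta},$$
*where $\Delta_V$ is the $|\cdot|$-diameter of the range of $G$. If there are no backward-looking states, the problem is regular.*

*Proof.* See Appendix B. □

**Example 2** (*Resource extraction*). The stock cannot rise at any point of $\mathcal R$. A disturbance that removes $\varepsilon$ units in every period therefore leaves no $e$-feasible family, and the problem is not regular. By Theorem 2 below, it has no bounding triple. However, the plan $a\equiv0$ satisfies Proposition 2 with $\eta=1$, so Theorem 1 still gives a contraction. □

## 6 Necessity and the Exact Rate

### 6.1 Growth of optimal co-states

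Define the Bellman residual and the set of optimal continuation co-states by
$$r(s,y,z)=J^*(s,y,z)+\sum_{s'}D^*(s',z(s'))-D^*(s,y)\ge0,\qquad\Gamma(s,y)=\{z:r(s,y,z)=0\}.$$
Let $g_n$ be the supremum of $\sum_{|h|=n}\|y_h\|$ over co-state processes whose root co-state has norm at most one and which satisfy $z_h\in\Gamma(s_h,y_h)$ for $|h|<n$. If $g_1<\infty$, homogeneity gives $g_{n+j}\le g_ng_j$, and we define
$$\rho^*=\lim_{n\to\infty}g_n^{1/n}.$$
If $g_1=\infty$, set $\rho^*=\infty$.

Choose $x^\circ(s)$ in the relative interior of $X^*(s)$ and put $\varphi(s,y)=D^*(s,y)-y\cdot x^\circ(s)$. For $t\in(0,1]$ define
$$D^-=D^*-t\varphi,\qquad D^+=D^*+t\nu.$$
Both functions are sub-linear. The first shrinks $X^*$ towards $x^\circ$, and the second enlarges it by a ball.

**Proposition 3.** *Suppose that $\Gamma(s,0)=\{0\}$ for all $s$ and that $\mathbf B^n(D^-)\to D^*$ pointwise. Then $\rho^*<1$. Moreover, for one of $D\in\{D^-,D^+\}$ there is $K<\infty$ such that $\|\mathbf B^n(D)-D^*\|\ge(\rho^*)^n/K$ for all $n\ge1$.*

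*Proof.* See Appendix C. □

**Proposition 4.** *If $\rho^*<\theta<1$, there is a continuous homogeneous $\chi\gg0$ with $\mathbf B(D^*-\chi)\ge D^*-\theta\chi$.*

*Proof.* See Appendix C. □

### 6.2 Main results

**Theorem 2.** *Under Assumption 1 the following are equivalent.*

*(a) The problem is regular.*

*(b) A bounding triple exists.*

*(c) For some $\eta>0$, $\mathbf B^n(D)\to D^*$ pointwise for every sub-linear $D$ with $\|D-D^*\|\le\eta$.*

*(d) $\rho^*<1$.*

*Proof.* (a)⇒(b). This is part of Theorem 1.

(b)⇒(a). Choose $\varepsilon>0$ with $L+\varepsilon\nu\le\mathbf B(L)$. Then
$$J^*(s,y,z)\ge\varepsilon\|y\|+L(s,y)-\sum_{s'}L(s',z(s')).$$
Sum this along a summable co-state process with root $(s,0)$. The terms in $L$ telescope, leaving $\sum_hJ^*(s_h,y_h,z_h)\ge\varepsilon\sum_h\|y_h\|$. If $\sup_h\|e_h\|\le\varepsilon$, Lemma 1(iii) gives $\sigma_{X_e(s)}(0)\ge0$. Hence $X_e(s)\neq\emptyset$.

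(b)⇒(c). We have $L\ll\mathbf B(L)\le\hat D$, so $\mathbf B(L)\ge L+\lambda(\hat D-L)$ for some $\lambda\in(0,1]$. Since $L\ll D^*$, every $D$ near $D^*$ satisfies $D\ge L$. Then $D^*$ and all $\mathbf B^n(D)$, $n\ge1$, lie between $L+\lambda(\hat D-L)$ and $\hat D$. Lemma 2 with $U=\hat D$ gives convergence.

(c)⇒(d). Suppose $0\ne z\in\Gamma(s,0)$. For $\tau>0$, the function $D(s',y)=D^*(s',y)-\tau z(s')\cdot y$ is sub-linear. Using large multiples of $z$ in the infimum gives $\mathbf B(D)(s,0)=-\infty$. All later iterates are then identically $-\infty$, which contradicts (c) for small $\tau$. Thus $\Gamma(s,0)=\{0\}$ for all $s$, and Proposition 3 applies with $t$ small.

(d)⇒(b). Take $\theta\in(\rho^*,1)$, $\chi$ from Proposition 4, and $\tau>0$. Set
$$L=D^*-\chi,\qquad\underline D=D^*-\theta\chi,\qquad\overline D=D^*+\tau\chi.\tag{3}$$
Then $L\ll\underline D\le\mathbf B(L)\le\mathbf B(\underline D)$. Since $D^*=(\overline D+\tau L)/(1+\tau)$, concavity gives
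$$\mathbf B(\overline D)\le(1+\tau)D^*-\tau\mathbf B(L)\le D^*+\tau\theta\chi\le\overline D.$$
So (3) is a strict bounding triple. □

**Remark 1.** The proof of (b)⇒(a) uses only a continuous homogeneous $L$ with $L\ll\mathbf B(L)$, which is part (iii) of Assumption 3 in MPS. If that part can be met, then all their hypotheses can be met, including the requirement that the bounds enclose $D^*$.

**Theorem 3.** *Let Assumption 1 hold, and let the problem be regular with margin $\varepsilon$.*

*(i) Arbitrarily close to $D^*$ there is a sub-linear $D$ for which, with some $K<\infty$,*
$$\|\mathbf B^n(D)-D^*\|\ge(\rho^*)^n/K\quad\text{for all }n\ge1.$$

*(ii) The infimum of the moduli of strict bounding triples equals $\rho^*$.*

*(iii) For the domain $\mathscr G$ of any bounding triple and any $\theta>\rho^*$, there is $K<\infty$ such that*
$$\|\mathbf B^n(D_1)-\mathbf B^n(D_2)\|\le K\theta^n\|D_1-D_2\|\quad\text{for all }D_1,D_2\in\mathscr G\text{ and }n\ge0.$$

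*(iv) $\rho^*\le\Delta/(\Delta+\varepsilon)$, and equality occurs for some problems.*

*Proof.* (i) As in the proof of (c)⇒(d), Proposition 3 applies for all small $t$.

(ii) The domain of a strict triple contains a function $D$ as in (i). On that domain $d_L$ is equivalent to the norm distance, so the modulus is at least $\rho^*$. Conversely, Lemma 2 applies to (3) with $U=\overline D$ and $\lambda=(1-\theta)/(1+\tau)$. That triple has modulus at most $(\theta+\tau)/(1+\tau)$. Let $\theta\downarrow\rho^*$ and $\tau\downarrow0$.

(iii) By (ii), some strict triple has modulus at most $\theta$. Its domain $\mathscr G'$ contains all sub-linear functions near $D^*$. By Lemma 2, the iterates of $\mathbf B$ are norm-Lipschitz on $\mathscr G$ and converge to $D^*$ uniformly on $\mathscr G$. Hence $\mathbf B^{n_0}(\mathscr G)\subset\mathscr G'$ for some $n_0$. Apply the contraction on $\mathscr G'$ from step $n_0$ onwards.

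(iv) Take $D$ as in (i) with $\|D-D^*\|\le\varepsilon$. Then $D\ge L$, where $L$ is given by (2) with $\psi=\varepsilon\nu$. So $\mathbf B(D)$ lies in the domain of Theorem 1, and comparison with (i) gives the inequality.

For equality, take $\delta\in[1/2,1)$ and a problem with no shocks or backward-looking states, in which $|a|\le1-\delta$, $|v'|\le1$ and $G=H=a+\delta v'$. Then $\hat X=X^*=[0,1]$, so $\Delta=1$. The point $(0,e)$ lies in $\mathcal R$ whenever $|e|\le\varepsilon:=(1-\delta)/\delta$, so $\varepsilon$ is a margin. The co-states $y_t=\delta^t$ have zero residuals. Hence $\rho^*\ge\delta=\Delta/(\Delta+\varepsilon)$. □

**Remark 2.** In a regular problem, every co-state process generated by $\Gamma$ from $(s,y)$ satisfies
$$\sum_{|h|=n}|D^*(s_h,y_h)|\le\|D^*\|\,g_n\|y\|\to0.$$
The transversality condition (T) in Proposition 5 of MPS therefore holds automatically.

### 6.3 Applications

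Without shocks, regularity reduces to a finite-dimensional test. Its second part is a rank condition of the type introduced by Hautus (1969).

**Proposition 5.** *Suppose $\mathcal S$ is a singleton. A bounding triple exists if and only if both of the following hold.*

*(i) The relative interior of $\mathcal R$ contains a steady state $(\bar x,\bar x)$.*

*(ii) There are no $\omega\in\mathbb C$ with $|\omega|=1$ and $y\in\mathbb C^N\setminus\{0\}$ such that $y^\top(x'-\omega x)$ is constant on $\mathcal R$.*

*Proof.* See Appendix C. □

**Example 1** (*Risk sharing with limited commitment*). For $c\in(0,1)$ put
$$\kappa(c)=\frac{u'(1-c)}{u'(c)},\qquad\varrho(c)=\delta\big(\pi+(1-\pi)\kappa(c)\big),$$
$$A(c)=(1-\delta\pi)u(c)+\delta(1-\pi)u(1-c).$$
Consider the stationary plan that gives $c$ to whichever agent is currently rich. It yields that agent a payoff proportional to $A(c)$. The most equal such plan that she accepts has
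$$c^*=\min\{c\in[1/2,\gamma]:A(c)\ge A(\gamma)\}.$$

**Proposition 6.** *In Example 1 a bounding triple exists if and only if $\varrho(\gamma)>1$. In that case $\rho^*=\varrho(c^*)$.*

*Proof.* See Appendix C. □

The number $\varrho(c)$ is the price of a one-period riskless bond at the implied prices of Alvarez and Jermann (2000). The inequality $\varrho(\gamma)>1$ is the familiar low interest rate condition for risk sharing to be sustainable. The device that MPS use for their risk sharing example, their condition (20), is unavailable here. It requires a one-period allocation that both agents strictly prefer to their endowments.

Whenever insurance is incomplete ($c^*>1/2$), the exact rate exceeds $\delta$. It tends to one as $\delta$ *falls* to the threshold at which $\varrho(\gamma)=1$. For instance, let $u(c)=\sqrt c$, $\gamma=0.8$ and $\pi=1/2$. The threshold is $\delta=2/3$. At $\delta=0.7$ we get $\kappa(c^*)=211/122$ and $\rho^*\approx0.955$. □

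## 7 Conclusion

With bounded primitives and finitely many shocks, bounding functions for the dual Bellman operator exist exactly when the convexified problem tolerates small disturbances. These are also exactly the problems in which value iteration converges from all nearby sub-linear functions. The growth rate of optimal co-states gives both the worst-case local speed of iteration and the infimum of the moduli of strict bounding triples. Particular starting points may converge faster. All our results concern the dual problem; whether its value equals that of a non-concave primal problem is a separate question.

# Appendix

## A Proofs for Section 4

We use two standard facts. First, let a real function on a product of convex sets be affine and continuous in each argument, with the first set compact. Then the maximum over the first set and the infimum over the second can be interchanged (Sion 1958). Second, pointwise convergence of finite convex functions on $\mathbb R^N$ to a finite limit is uniform on compact sets (Rockafellar 1970, Theorem 10.8).

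*Proof of Lemma 1.* (i) The supremum of $J$ over $p$ equals the maximum of $y\cdot x+q\cdot\zeta-z\cdot x'$ over $\mathcal Z(s)$. Interchange this maximum with the infimum over $q\ge0$, which is $-\infty$ unless $\zeta\ge0$. The result is $J^*$. The choice $z=0$ gives $\mathbf B(D)\le\hat D$.

(ii) If some $C(s')$ is empty, both sides are $-\infty$. Otherwise
$$\mathbf B(D)(s,y)=\inf_z\max\Big\{y\cdot x+z\cdot(\tilde x-x'):(x,x')\in\mathcal R(s),\ \tilde x\in\prod_{s'}C(s')\Big\}.$$
Interchanging the two operations imposes $x'=\tilde x$.

(iii) The set $\prod_h\mathcal R(s_h)$ is convex and compact in the product topology. Write $x_0$ for the initial value of a family in it. For a summable co-state process, consider
$$y\cdot x_0+\sum_{h,s'}y_{hs'}\cdot\big(x_{hs'}+e_{hs'}-x'_h(s')\big).$$
The series converges uniformly on the product, so this function is affine and continuous there. It is also affine and $\ell_1$-continuous in the co-states. Its maximum over the product is the expression in braces in (iii). Its infimum over co-states is $y\cdot x_0$ if (1) holds, and $-\infty$ otherwise. Interchange the two operations.

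(iv) Repeat the argument for (iii) on $\prod_h\mathcal Z(s_h)$, with $e=0$ and the additional terms $q_h\cdot\zeta_h$. This gives $D^*=\sigma_{X^*}$. Concatenating families shows that $\Phi(X^*)=X^*$, so $\mathbf B(D^*)=D^*$.

The set $\Phi^n(\hat X)(s)$ consists of the initial values of those elements of $\prod_h\mathcal R(s_h)$ that satisfy the equations in (1), with $e=0$, for $|h|<n$. By compactness these sets decrease to $X^*(s)$. Their support functions converge pointwise to $D^*$, and hence in norm. □

## B Proofs for Section 5

*Proof of Lemma 2.* Put $\tau=\exp(-d_L(D_1,D_2))$, so that $D_1\ge\tau D_2+(1-\tau)L$. Note that $L\le\mathbf B(D_2)\le U$. Monotonicity and concavity give
$$\begin{aligned}\mathbf B(D_1)-L&\ge\tau(\mathbf B(D_2)-L)+(1-\tau)\lambda(U-L)\\&\ge\big((1-\lambda)\tau+\lambda\big)(\mathbf B(D_2)-L)\ \ge\ \tau^{1-\lambda}(\mathbf B(D_2)-L).\end{aligned}$$
Exchanging $D_1$ and $D_2$ proves the first claim. For the second, use $\alpha|\ln a-\ln b|\le|a-b|\le|\ln a-\ln b|$ for $a,b\in[\alpha,1]$. Apply it to $(D_i-L)/(U-L)$ wherever $U>L$. □

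*Proof of Proposition 1.* Robustness makes each $X_e(s)$ non-empty and gives $\sigma_{X_e(s)}\ge\hat D(s,\cdot)-m\psi$. The choice $e=0$ gives $\underline D\le D^*$. The functions $\sigma_{X_e(s)}$ are homogeneous and share a Lipschitz constant, so $\underline D$ is homogeneous and continuous.

Fix $(s,y,z)$ and $\eta>0$. For each $s'$, choose a $\mathcal U$-valued disturbance $e^{s'}$ that attains $\underline D(s',z(s'))$ to within $\eta$. Also choose $d(s')\in\mathcal U$ with $z(s')\cdot d(s')=-\psi(z(s'))$. Let $e$ equal $d(s')$ at the history $(s,s')$ and follow $e^{s'}$ afterwards.

Take any $e$-feasible family, with initial pair $(x,x')$. Then $x'(s')-d(s')\in X_{e^{s'}}(s')$ for each $s'$. Hence
$$y\cdot x\le J^*(s,y,z)+z\cdot x'\le J^*(s,y,z)+\sum_{s'}\big(L(s',z(s'))+\eta\big).$$
The right side therefore bounds $\sigma_{X_e(s)}(y)$, which is at least $\underline D(s,y)$. Let $\eta\downarrow0$ and take the infimum over $z$. □

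*Proof of Proposition 2.* Fix $(s,k)$, the corresponding feasible process, and a $\mathcal U$-valued disturbance $e_h=(0,e^V_h)$. Consider the equations
$$d_h(s')=G[s',a_{hs'},v'_{hs'}+d_{hs'}]-G[s',a_{hs'},v'_{hs'}]+e^V_{hs'}.$$
Their right side maps the complete space $\{d:\sup_{h,s'}|d_h(s')|\le\eta\}$ into itself with Lipschitz constant $\bar\delta$. So they have a solution, and the choices $(a_h,k_h,v'_h+d_h)$ generate an $e$-feasible family.

The projection of $X_e(s)$ on the backward-looking coordinates thus contains $-\mathcal K$. Being compact and convex, it contains the corresponding projection of $\hat X(s)$. Each point of $\hat X(s)$ therefore differs from some point of $X_e(s)$ only in the forward-looking coordinates, and there by at most $\Delta_V$. This is robustness. Without backward-looking states, $\mathcal U$ is a neighborhood of $0$, which gives regularity. □

## C Proofs for Section 6

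For a co-state process put
$$Y_j=\sum_{|h|=j}\|y_h\|,\qquad F_j=\sum_{|h|=j}\varphi(s_h,y_h),\qquad R_j=\sum_{|h|=j}r(s_h,y_h,z_h),\qquad E_n=\sum_{j<n}R_j.$$
For real-valued homogeneous $\chi$, induction on $n$ using Lemma 1(i) gives
$$\mathbf B^n(D^*+\chi)(s,y)-D^*(s,y)=\inf\Big\{E_n+\sum_{|h|=n}\chi(s_h,y_h)\Big\},\tag{4}$$
where the infimum is over processes with root $(s,y)$.

Below, $K$ is a positive finite constant that may change from line to line. It never depends on $n$ or on the process. Write $\|z\|_1=\sum_{s'}\|z(s')\|$.

Suppose $\Gamma(s,0)=\{0\}$ for all $s$. By homogeneity, this holds whenever $g_1<\infty$. Continuity and homogeneity then give $r(s,0,z)\ge\|z\|_1/K$. Boundedness gives $r(s,y,z)\ge r(s,0,z)-K\|y\|$. Therefore
$$\|z\|_1\le K\big(r(s,y,z)+\|y\|\big).\tag{5}$$
Since $\inf_zr(s,y,z)=0$, it follows that each $\Gamma(s,y)$ is non-empty and that $g_1<\infty$. Iterating (5) gives constants $C_n$ with
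$$Y_0+\dots+Y_j\le C_n(Y_0+E_j)\qquad(j\le n).\tag{6}$$

*Proof of Proposition 3.*

**Step 1: directions orthogonal to $X^*$.** Let $\mathcal N(s)$ be the subspace of vectors $\xi$ for which $\xi\cdot x$ is constant on $X^*(s)$. The function $\varphi(s,\cdot)$ is invariant under translation by $\mathcal N(s)$. Because $x^\circ(s)$ is a relative interior point,
$$\operatorname{dist}(y,\mathcal N(s))/K\le\varphi(s,y)\le K\operatorname{dist}(y,\mathcal N(s)).$$

Let $\xi\in\mathcal N(s)$, $z\in\Gamma(s,\xi)$ and $\tilde z\in\Gamma(s,-\xi)$. Since $D^*(s,\xi)+D^*(s,-\xi)=0$, we have
$$\big[J^*(s,\xi,z)+J^*(s,-\xi,\tilde z)\big]+\sum_{s'}\big[D^*(s',z(s'))+D^*(s',\tilde z(s'))\big]=0.$$
By subadditivity, $r(s,0,z+\tilde z)\le0$, so $\tilde z=-z$. Thus $\Gamma(s,\xi)$ is a singleton, which we write $\{\Lambda_s\xi\}$.

With $\tilde z=-z$, each bracket above is non-negative, so each is zero. This means that $\xi\cdot x-z\cdot x'$ is constant on $\mathcal R(s)$ and that $z(s')\in\mathcal N(s')$ for all $s'$. Consequently,
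$$r(s,y+\xi,\hat z+\Lambda_s\xi)=r(s,y,\hat z)\quad\text{for all }y,\hat z.\tag{7}$$
Taking $y\in\mathcal N(s)$ and $\hat z=\Lambda_sy$ shows that $\Lambda_s$ is additive. It is also homogeneous, and hence linear.

Call the process generated from $\xi\in\mathcal N(s)$ by the maps $\Lambda$ a *flat process*. Subtracting a flat process from any process leaves all $R_j$ and $F_j$ unchanged.

**Step 2: two growth rates.** Set $b_0=f_0=1$. For $n\ge1$, let $b_n$ be the supremum of $Y_n$ over flat processes with $Y_0\le1$. Let $f_n$ be the least non-negative constant such that $F_n\le f_nF_0$ whenever $E_n=0$. It is finite, because subtracting a flat process reduces to the case $Y_0\le KF_0$.

Both sequences are submultiplicative. Their growth rates $\rho_b=\lim b_n^{1/n}$ and $\rho_f=\lim f_n^{1/n}$ therefore satisfy $b_n\ge\rho_b^n$ and $f_n\ge\rho_f^n$.

For an arbitrary process, let $\xi_h$ be the orthogonal projection of $y_h$ on $\mathcal N(s_h)$. By (5) and (7),
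$$\sum_{s'}\|\xi_{hs'}-(\Lambda_{s_h}\xi_h)(s')\|\le\|z_h-\Lambda_{s_h}\xi_h\|_1\le K\big(r(s_h,y_h,z_h)+\varphi(s_h,y_h)\big).$$
By linearity, $(\xi_h)$ is a sum of flat processes. One starts at the root, and one starts at each history $hs'$ from the vector $\xi_{hs'}-(\Lambda_{s_h}\xi_h)(s')$. Since $\|y_h-\xi_h\|\le K\varphi(s_h,y_h)$, it follows that
$$Y_n\le b_nY_0+KF_n+K\sum_{j<n}b_{n-1-j}(R_j+F_j).\tag{8}$$
Taking $E_n=0$ and $Y_0\le1$ gives $g_n\le b_n+Kf_n+K\sum_{j<n}b_{n-1-j}f_j$. Hence
$$\rho^*\le\max\{\rho_b,\rho_f\}.\tag{9}$$

**Step 3: iteration from $D^-$.** The iterates of $D^-$ are support functions. None of the underlying sets is empty, since all later iterates would then be $-\infty$. Pointwise convergence therefore gives $a_n:=\|\mathbf B^n(D^-)-D^*\|\to0$.

By (4), every process satisfies $tF_n\le E_n+a_nY_0$. Subtracting a flat process improves this to
$$tF_n\le E_n+Ka_nF_0.\tag{10}$$
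Thus $\rho_f^n\le f_n\le Ka_n$, and so $\rho_f<1$.

Fix $\ell\ge1$ for which the coefficient $Ka_\ell$ in (10) is at most $t/2$. Apply (10), with $n=\ell$, after every history of depth $j$:
$$F_{j+\ell}\le(R_j+\dots+R_{j+\ell-1})/t+F_j/2.$$
Now suppose $Y_0=0$. By (6), the terms $F_j$ with $j\le\min\{n,\ell-1\}$ sum to at most $KE_n$. Adding the last display over $0\le j\le n-\ell$ gives
$$\sum_{j\le n}F_j\le KE_n+\frac{\ell}{t}E_n+\frac12\sum_{j\le n}F_j.$$
So $\sum_{j\le n}F_j\le KE_n$. Put $\bar b_n=\max_{j\le n}b_j\ge1$. Then (8) yields
$$Y_n\le K\bar b_nE_n\quad\text{whenever }Y_0=0.\tag{11}$$

**Step 4: iteration from $D^+$.** Since $D^*\le\mathbf B(D^+)\le\hat D$, Lemma 1(iv) gives $a_n^+:=\|\mathbf B^n(D^+)-D^*\|\to0$.

Take $\xi\in\mathcal N(s)$ with $\|\xi\|\le1$, and let $Y_n^\xi$ be the value of $Y_n$ for its flat process. Take any process with root $(s,\xi)$, and apply (11) to its difference from the flat process. This gives
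$$Y_n^\xi\le Y_n+K\bar b_nE_n\le K\bar b_n(E_n+tY_n).$$
Take the infimum over processes using (4), and then the supremum over $(s,\xi)$. We obtain $b_n\le K\bar b_na_n^+$.

Hence $b_n<\bar b_n$ for all large $n$, so $\bar b_n$ is eventually constant. Therefore $\rho_b^n\le b_n\le Ka_n^+$, and so $\rho_b<1$. Both claims now follow from (9) and Step 3. □

*Proof of Proposition 4.* The operator $\mathbf T(\chi)=D^*-\mathbf B(D^*-\chi)$ is convex. Choose $n\ge1$ with $g_n<\theta^n$. For $0<t\le1/(2C_n)$ and $0\le j\le n$, put $\chi_j=\mathbf T^j(t\nu)$. By (4),
$$\chi_j(s,y)=\sup\{tY_j-E_j\},$$
where the supremum is over processes with root $(s,y)$. Processes with $E_j=0$ exist, so $\chi_j\ge0$. By (6), $\chi_j(s,0)=0$.

If $Y_0=1$ and $tY_j-E_j\ge0$, then (6) gives
$$E_j\le2tC_n\le1,\qquad Y_0+\dots+Y_j\le2C_n.\tag{12}$$
On the unit sphere, the supremum can thus be restricted to a compact set of co-states at depths $1,\dots,j$ that does not depend on $y$ or $t$. Hence $\chi_j$ is finite, continuous and homogeneous.

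We claim that $\chi_n\le\theta^n\chi_0$ for small $t$. Otherwise there are $t_i\downarrow0$ and processes with $Y_0=1$ and $t_iY_n-E_n>t_i\theta^n$. By (12), a subsequence converges up to depth $n$. Its limit has $Y_0=1$, $E_n=0$ and $Y_n\ge\theta^n>g_n$, which is impossible.

Fix such a $t$, and put $\Theta=\sum_{j<n}\theta^{-j}$ and $\chi=\Theta^{-1}\sum_{j<n}\theta^{-j}\chi_j$. Then $\chi\ge t\nu/\Theta$. By convexity,
$$\mathbf T(\chi)\le\Theta^{-1}\sum_{j<n}\theta^{-j}\chi_{j+1}=\theta\chi+\theta\,\Theta^{-1}(\theta^{-n}\chi_n-\chi_0)\le\theta\chi.\qquad\square$$

*Proof of Proposition 5.* By Theorem 2, it suffices to show that (i) and (ii) characterize regularity.

Suppose the problem is regular with margin $\varepsilon$. Take a constant disturbance $e$ with $\|e\|\le\varepsilon$. Time averages of an $e$-feasible family have a limit point $(x,x+e)\in\mathcal R$. Thus $0$ is interior to the image of $\mathcal R$ under $(x,x')\mapsto x'-x$. The relative interior of a linear image of a convex set is the image of its relative interior (Rockafellar 1970, Theorem 6.6). This proves (i).

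Suppose (ii) fails, with $\|y\|=1$. Let $(x_t,x_t')$ be $e$-feasible and $(x^0_t,x_t^{0\prime})$ be $0$-feasible, and put $d_t=y^\top(x_t-x^0_t)$. Then $y^\top e_{t+1}=\omega d_t-d_{t+1}$. So the sums $\sum_{t=1}^n\omega^{-t}y^\top e_t$ telescope and are bounded in $n$.

Take $e_t=\varepsilon\operatorname{Re}(\omega^{-t}y)$ and keep the real part of the sum. Then take $e_t=\varepsilon\operatorname{Im}(\omega^{-t}y)$ and keep the imaginary part. The two bounded quantities add up to $\varepsilon n$, a contradiction.

Conversely, assume (i) and (ii). Write the span of $\mathcal R-(\bar x,\bar x)$ as the set of pairs $(M_0\beta,M_1\beta)$, for real matrices $M_0,M_1$. By (ii), $M(\omega)=M_1-\omega M_0$ has rank $N$ on the unit circle. Its right inverse $M^*(MM^*)^{-1}$ is smooth there, and so has an absolutely summable Fourier expansion $\sum_{j\in\mathbb Z}P_j\omega^j$.

Comparing coefficients, $M_1P_j-M_0P_{j-1}$ is the identity for $j=0$ and zero otherwise. This remains true when each $P_j$ is replaced by its real part, which we do. Given a disturbance, set $e_i=0$ for $i\le0$ and $\beta_t=\sum_jP_je_{t+1+j}$. Then
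$$M_1\beta_t-M_0\beta_{t+1}=e_{t+1},\qquad\sup_t\|\beta_t\|\le K\sup_t\|e_t\|.$$
By (i), the family $(\bar x+M_0\beta_t,\;\bar x+M_1\beta_t)$ is $e$-feasible whenever $e$ is small enough. □

*Proof of Proposition 6.* Let $\Omega=\{(u(a^0),u(a^1)):a\ge0,\ a^0+a^1\le1\}$. Concavity and monotonicity of $u$ imply that $\Omega$ is convex and that
$$\mathcal R(s)=\Big\{(x,v'):x=(1-\delta)\mathbf u+\delta\sum_{s'}Q(s,s')v'(s')\ge w(s),\ \mathbf u\in\Omega,\ v'\in\mathcal V^{\mathcal S}\Big\}.$$
Given $c\in[1/2,\gamma]$, let $\bar\lambda(s)$ put weight $\kappa=\kappa(c)\ge1$ on agent $s$ and weight $1$ on the other agent. Giving $c$ to agent $s$ and $1-c$ to the other maximizes $\bar\lambda(s)\cdot\mathbf u$ on $\Omega$. Also,
$$\bar\lambda(1-s)+\bar\mu(s)=\kappa\bar\lambda(s),\tag{13}$$
where $\bar\mu(s)$ equals $\kappa^2-1$ in coordinate $s$ and zero in the other.

**Step 1: the case $\varrho(\gamma)\le1$.** Take $c=\gamma$ and $e_h=-(\varepsilon,\varepsilon)$. Suppose an $e$-feasible family exists, and let $g=\sup_h\bar\lambda(s_h)\cdot(x_h-w(s_h))\in[0,\infty)$. Subtract the recursion for $w$ from that for $x_h$, and use (13) and $x_{hs'}\ge w(s')$. This gives
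$$g\le\varrho(\gamma)g-\delta\varepsilon(1+\kappa)<g,$$
which is impossible. So the problem is not regular, and by Theorem 2 it has no bounding triple.

**Step 2: a stationary optimum.** From now on let $\varrho(\gamma)>1$, take $c=c^*$, and write $\varrho=\varrho(c^*)$. The function $A$ is strictly concave, with $A'(c)=u'(c)(1-\varrho(c))$. Hence $c^*<\gamma$. If $c^*=1/2$, then $\varrho=\delta$. Otherwise $A(c^*)=A(\gamma)$, so $A'(c^*)>0$. In both cases $\varrho<1$.

Let $\bar x(s)$ be the payoff vector of the stationary plan. The rich agent gets $A(c^*)/(1+\delta-2\delta\pi)$ and the poor agent gets $A(1-c^*)/(1+\delta-2\delta\pi)$. Since $A$ is strictly increasing on $(0,1/2]$, we have
$$\bar x(s)\ge w(s),\qquad\bar x(s)\ne w(s),\qquad\bar\mu(s)\cdot(\bar x(s)-w(s))=0.$$
Put $\mathcal W(s)=(1-\delta)\Omega+\delta\sum_{s'}Q(s,s')X^*(s')$. Then $X^*(s)=\{x\in\mathcal W(s):x\ge w(s)\}$, and this set contains $w(s)$ and $\bar x(s)$.

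Let $g=\max_s\max_{x\in\mathcal W(s)}\bar\lambda(s)\cdot(x-\bar x(s))\ge0$. For $x\in X^*(s)$, (13) gives $\bar\lambda(1-s)\cdot(x-\bar x(s))\le\kappa g$. The definition of $\mathcal W$ then gives $g\le\varrho g$. Thus $g=0$, and $\bar x(s)$ maximizes $\bar\lambda(s)\cdot x$ on $\mathcal W(s)$.

**Step 3: optimal co-states.** We show that $z\in\Gamma(s,y)$ if and only if there are $\mu\ge0$ and $x\in X^*(s)$ such that, with $\lambda=y+\mu$,
$$z(s')=\delta Q(s,s')\lambda,\qquad\mu\cdot(x-w(s))=0,\qquad\lambda\cdot x=\sigma_{\mathcal W(s)}(\lambda).\tag{14}$$
If (14) holds, then
$$J^*(s,y,z)+\sum_{s'}D^*(s',z(s'))\le\sigma_{\mathcal W(s)}(\lambda)-\mu\cdot w(s)=y\cdot x\le D^*(s,y),$$
so $z\in\Gamma(s,y)$.

Conversely, let $z\in\Gamma(s,y)$. Let $x$ maximize $y\cdot x$ on $X^*(s)$, with continuations $v'(s')\in X^*(s')$. A zero residual means that $(x,v')$ attains $J^*(s,y,z)$ and that each $v'(s')$ attains $D^*(s',z(s'))$.

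In the maximization defining $J^*$, the constraint $x\ge w(s)$ holds strictly at autarkic consumption and maximal promises. It therefore has a multiplier $\mu\ge0$ with $\mu\cdot(x-w(s))=0$. The sets $X^*(s')\subset[u(0),u(1)]^2$ are interior to $\mathcal V$, so optimality in $v'$ gives $z(s')=\delta Q(s,s')\lambda$. Optimality in $\mathbf u$, together with the property of $v'(s')$ just noted, gives the last equation in (14).

**Step 4: the upper bound.** Define the norms $\|y\|_s=\max_i|y^i|/\bar\lambda^i(s)$. We claim that (14) implies $\|\lambda\|_s\le\|y\|_s$.

Suppose not. Any $i$ attaining $\|\lambda\|_s$ then has $|\lambda^i|>|y^i|$. Hence $\lambda^i>0$, $\mu^i>0$ and $x^i=w^i(s)$. Fix such an $i$, and let $j$ be the other agent. There are three cases.

- If $\lambda^j\le0$, then $\lambda\cdot x\le\lambda\cdot w(s)$. But $w(s)$ does not maximize $\lambda$ on $\mathcal W(s)$, because current consumption can be moved from $j$ to $i$.
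- If $0<\lambda^j/\bar\lambda^j(s)<\lambda^i/\bar\lambda^i(s)$, then $\lambda$ is a positive combination of $\bar\lambda(s)$ and the $i$-th unit vector. So $\lambda\cdot x\le\lambda\cdot\bar x(s)$. But $\bar x(s)$ does not maximize $\lambda$, because its current consumption violates the first-order condition.
- If the two ratios are equal, then $j$ also attains the norm, so $x=w(s)$. But $\lambda\cdot w(s)<\lambda\cdot\bar x(s)$.

Each case contradicts (14), which proves the claim. Since $\|\cdot\|_{1-s}\le\kappa\|\cdot\|_s$, every $z\in\Gamma(s,y)$ satisfies $\sum_{s'}\|z(s')\|_{s'}\le\varrho\|y\|_s$. Hence $\rho^*\le\varrho<1$, and a bounding triple exists by Theorem 2.

**Step 5: the lower bound.** Start from the root $(s,\bar\lambda(s))$ and use (14) with $x=\bar x(s_h)$ at every history. Take $\mu_h=0$ at the root and whenever the shock is unchanged. After a change, take the multiple of $\bar\mu(s_h)$ given by (13). Then $y_h+\mu_h=t_h\bar\lambda(s_h)$, where $t_h=1$ at the root and
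$$t_{hs'}=\delta\pi\,t_h\ \text{ if }s'=s_h,\qquad t_{hs'}=\delta(1-\pi)\kappa\,t_h\ \text{ otherwise.}$$
By Steps 2 and 3 this process has zero residuals. It satisfies $\sum_{|h|=n}t_h=\varrho^n$, so $Y_{n+1}=\delta\varrho^nY_0$. Hence $\rho^*\ge\varrho$. □
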